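# Semi-Infinite Programs Are Locally Finite for Almost Every Continuous Right-Hand Side, under a Sharp Entropy Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective programs in $\mathbb R^n$ with constraints $g_t(x)\le b(t)$, where $t$ ranges over a compact metric space $T$ and $g$ is continuous. Suppose that, on each ball, the covering numbers of the family $\{g_t\}$ satisfy $\int_0^1\sqrt{\log N(\varepsilon)/\varepsilon}\,d\varepsilon<\infty$. First we prove that, for every $b\in C(T)$ outside a Haar null set, all but finitely many constraints are redundant on each ball. Then, for almost every $b$ and with no constraint qualification, we obtain Fritz John conditions for Lipschitz data, Karush–Kuhn–Tucker (KKT) conditions for $C^n$ constraints, and strong KKT conditions for affine data. Finally we show that no weaker bound on the covering numbers guarantees the finite reduction. In particular, it holds almost everywhere for all families locally bounded in $C^r$ exactly when $r>n$, and for all convex families exactly when $n=1$.

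## 1. Preliminaries and Introduction

We begin with the notation and the known results used below. The closed ball of radius $R$ about the origin of $\mathbb R^n$ is $B_R$. For $A\subseteq\mathbb R^n$, we write $\operatorname{conv}(A)$, $\operatorname{cone}(A)$ and $A^-$ for the convex hull, the generated convex cone and the negative polar cone. The cone of feasible directions of $A$ at $x$ is $D(A,x)$. The Clarke directional derivative and subdifferential of a locally Lipschitz function $\varphi$ are $\varphi^0(x;v)$ and $\partial_c\varphi(x)$. If $d$ is a pseudometric on $T$, then $N(T,d,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ that cover $T$.

A subset of a separable Banach space is *Haar null* if it lies in a universally measurable set $Z$ for which some Borel probability measure $\mu$ satisfies
$$\mu(Z+h)=0\quad\text{for every }h. \tag{1}$$
A property holds for *almost every* element if it fails only on a Haar null set. This is the usual substitute for Lebesgue almost everywhere in function spaces [1, 2]. Recall that analytic sets are universally measurable.

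**Theorem 1.** *The following statements are known.*

(i) [1] *Haar null sets have empty interior, and a countable union of them is Haar null.*

(ii) [3] *For locally Lipschitz $\varphi$, the set $\partial_c\varphi(x)$ is compact and convex, has support function $\varphi^0(x;\cdot)$, and contains $0$ if $x$ is a local minimizer. The Clarke subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the functions attaining it.*

(iii) [4] *For $k\ge1$, the values taken by a $C^n$ map $\mathbb R^n\to\mathbb R^k$ at points where its derivative is not onto form a Lebesgue null set.*

(iv) [5, 6] *In the uniform metric on a ball of $\mathbb R^n$, a bounded subset of the Hölder space $C^r$ has $\log N(\varepsilon)=O(\varepsilon^{-n/r})$, and a bounded equi-Lipschitz family of convex functions has $\log N(\varepsilon)=O(\varepsilon^{-n/2})$.*

Our subject is the problem
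$$(\mathrm{MOSIP}_b)\qquad \inf\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_t(x)\le b(t),\ t\in T,\quad x\in\mathbb R^n. \tag{2}$$
Throughout, $T$ is a nonempty compact metric space, $(x,t)\mapsto g_t(x)$ is continuous, $b\in C(T)$, and the $f_i$ are locally Lipschitz.

Barilla, Caristi and Puglisi [7] derived Fritz John (FJ), KKT and strong KKT conditions for such problems. Their hypotheses include upper semicontinuity of the subdifferentials in the index, which is meant to give the Pshenichnyi–Levin–Valadier (PLV) property of [8], constraint qualifications of Zangwill type, and closedness of the cone of active subgradients. Related hypotheses appear in the work of Goberna and Kanzi [9] and of Mordukhovich and Nghia [10]. Much of their purpose is to make infinitely many constraints behave like finitely many. We ask how often this happens by itself.

Several reductions to finite problems are known. For convex programs under a Slater condition, finitely many constraints determine the optimal value, but they depend on the objective [11]. The local reduction of the smooth theory uses indices that move with $x$, and requires second-order nondegeneracy [12]. Linear systems that are locally finite in a suitable sense were studied as a special class in [13]. Generic constraint qualifications were obtained for finite smooth programs in [14], for semialgebraic programs in [15], and for sufficiently smooth families indexed by a manifold in [16].

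We prove that, under an entropy condition on $\{g_t\}$, for almost every $b$ one finite set of indices gives the whole supremum function on any given ball. The condition holds for all affine constraints. It also holds when $T\subseteq\mathbb R^l$ and $g$ is Hölder in $t$, locally uniformly in $x$. The result concerns almost every right-hand side and says nothing about a prescribed one, such as $b=0$.

The closest earlier results that we know are probabilistic and one-dimensional. The concave majorant of Brownian motion is locally piecewise linear (Groeneboom [17]), and a Brownian path touches its Lipschitz minorant on a discrete set (Abramson and Evans [18]). Our construction combines Dudley's chaining [19] with the translation argument for exponential perturbations used by Kalai and Vempala [20]. The proof of sharpness uses a pivotality argument of the kind in Russo [21] and an elementary form of an inequality of Alon and Yuster [22].

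Section 2 proves the finite reduction theorem. Section 3 derives the optimality conditions, and adds a Baire category result for Lipschitz constraints that needs no entropy condition. Section 4 shows that the entropy condition is the best possible condition on covering numbers.

## 2. Finite Reduction

For $b\in C(T)$, set
$$\Psi_b(x):=\max_{t\in T}\,\bigl(g_t(x)-b(t)\bigr),\qquad M(b):=\{x\mid\Psi_b(x)\le0\}, \tag{3}$$
and let $T_b(x)$ be the set of indices attaining the maximum.

**Definition 2.** The right-hand side $b$ is *finitely reducible* if for every $R$ there is a finite set $F\subseteq T$ such that $\Psi_b=\max_{t\in F}(g_t-b(t))$ on $B_R$.

Put $d_R(s,t):=\max_{x\in B_R}|g_s(x)-g_t(x)|$.

**Assumption E.** For every $R\in\mathbb N$, the pseudometric $d=d_R$ satisfies
$$\int_0^1\sqrt{\frac{\log N(T,d,\varepsilon)}{\varepsilon}}\;d\varepsilon<\infty. \tag{4}$$

Condition (4) holds whenever $\log N(T,d,\varepsilon)=O(\varepsilon^{-\gamma})$ for some $\gamma<1$. Elementary covering estimates and Theorem 1(iv) therefore give Assumption E in each of the following cases:

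(a) $T\subseteq\mathbb R^l$, and $g$ is Hölder in $t$, uniformly for $x$ in each ball;

(b) the $g_t$ lie in a finite-dimensional space of functions;

(c) the $g_t$ are bounded in $C^r$ on each ball, for some $r>n$;

(d) $n=1$ and the $g_t$ are convex.

Given a metric $d$ on $T$ and $K>0$, define the *contact set*
$$C_K(b):=\{t\in T\mid b(t)\le b(s)+K\,d(s,t)\ \ \forall s\in T\}. \tag{5}$$
This is the set where $b$ touches its greatest $K$-Lipschitz minorant. The relation $t\in C_K(b)$ is closed in $(b,t)$. Hence $\{b\mid |C_K(b)|\ge k\}$ is an $F_\sigma$ set, and $b\mapsto|C_K(b)|$ is Borel.

**Lemma 3.** *Let $(T,d)$ be a compact metric space satisfying (4). There are a random element $W$ of $C(T)$ and a constant $c$ such that*
$$\mathbb E\,|C_K(h-W)|\le e^{cK}\qquad\forall h\in C(T),\ \forall K>0. \tag{6}$$

*Proof.* The proof has four steps.

*Step 1.* Fix $\varepsilon_0>\operatorname{diam}T$. For $j\ge1$, put $\varepsilon_j:=2^{-j}\varepsilon_0$, choose an $\varepsilon_j$-net $S_j$ of least cardinality, and set
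$$\ell_j:=1+\log|S_j|,\qquad a_j:=\sqrt{\varepsilon_j/\ell_j}.$$
By (4),
$$\Lambda:=\sum_j a_j\ell_j=\sum_j\frac{\varepsilon_j}{a_j}=\sum_j\sqrt{\varepsilon_j\ell_j}<\infty. \tag{7}$$

Let $\chi(r)$ equal $0$ for $r\le1$, $(r-1)/(2-r)$ for $1<r<2$, and $+\infty$ for $r\ge2$. Take independent exponential variables $\xi_{j,s}$ of mean one, for $j\ge 1$ and $s\in S_j$. Define
$$W_j(t):=a_j\max_{s\in S_j}\Bigl[\xi_{j,s}-\chi\bigl(d(t,s)/\varepsilon_j\bigr)\Bigr],\qquad W:=\sum_{j\ge1}W_j. \tag{8}$$
Each $W_j$ is continuous, and $0\le W_j\le a_j\xi_j^*$, where $\xi_j^*:=\max_s\xi_{j,s}$. Since $\mathbb E\,\xi_j^*\le\ell_j$, (7) shows that the series converges uniformly almost surely.

*Step 2.* Fix $h$, $K$ and $J\in\mathbb N$, and put $b:=h-W$. For a word $\sigma=(s_1,\dots,s_J)\in S_1\times\dots\times S_J$, let
$$b_\sigma(t):=h(t)-\sum_{j>J}W_j(t)+\sum_{j\le J}a_j\Bigl[\chi\bigl(d(t,s_j)/\varepsilon_j\bigr)-\xi_{j,s_j}\Bigr],$$
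and let $V_\sigma:=\min_T b_\sigma$. Then $b=\min_\sigma b_\sigma$, and
$$V_\sigma=c_\sigma-\sum_{j\le J}a_j\xi_{j,s_j}, \tag{9}$$
where $c_\sigma\in\mathbb R\cup\{+\infty\}$ does not depend on the variables of the first $J$ levels.

Call $\sigma$ *marked* if $b_\sigma(t)=b(t)$ for some $t\in C_K(b)$. We claim that if $\sigma$ is marked and $\sigma'$ first differs from $\sigma$ in position $j$, then
$$V_\sigma\le V_{\sigma'}+8K\varepsilon_j. \tag{10}$$
We may assume that $V_{\sigma'}$ is finite. Let $t'$ attain it, and let $t$ be a point that marks $\sigma$. If $j>1$, both points lie within $2\varepsilon_{j-1}$ of $s_{j-1}$, so $d(t,t')\le8\varepsilon_j$. For $j=1$ this bound follows from the choice of $\varepsilon_0$. Thus
$$V_\sigma\le b_\sigma(t)=b(t)\le b(t')+8K\varepsilon_j\le V_{\sigma'}+8K\varepsilon_j .$$

*Step 3.* Condition on the variables of the levels $j>J$, and fix $\sigma$. Consider the translation
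$$\xi_{j,s_j}\mapsto\xi_{j,s_j}+10K\varepsilon_j/a_j,\qquad j=1,\dots,J, \tag{11}$$
which leaves the other variables unchanged. By (9), it raises $V_{\sigma'}-V_\sigma$ by at least $10K\varepsilon_j$ whenever $\sigma'$ differs from $\sigma$ in position $j$. By (10), it therefore maps the event that $\sigma$ is marked into the event that $\sigma$ is the unique minimizer of $V$.

On the nonnegative orthant, (11) multiplies the joint exponential density by a constant that is at least $e^{-10K\Lambda}$. Hence
$$\mathbb P(\sigma\text{ is marked})\le e^{10K\Lambda}\,\mathbb P(\sigma\text{ is the unique minimizer of }V).$$
The events on the right are disjoint for different $\sigma$. So the number $\nu_J$ of marked words satisfies $\mathbb E\,\nu_J\le e^{10K\Lambda}$.

*Step 4.* Every point of $C_K(b)$ marks some word, and two points marking the same word are within $4\varepsilon_J$ of each other. Therefore $|C_K(b)|\le\liminf_J\nu_J$. Fatou's lemma gives (6) with $c=10\Lambda$. $\square$

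**Theorem 4 (finite reduction).** *Suppose that Assumption E holds. Then for almost every $b\in C(T)$ and every $R\in\mathbb N$, there is a finite set $F_R(b)\subseteq T$ with the following property. For each $t\notin F_R(b)$, some $s\in F_R(b)$ satisfies*
$$g_t(x)-b(t)<g_s(x)-b(s)\qquad\forall x\in B_R. \tag{12}$$
*In particular, $T_b(x)\subseteq F_R(b)$ for all $x\in B_R$, and $b$ is finitely reducible.*

*Proof.* By Theorem 1(i) we may fix $R$. Choose continuous functions $v_i:T\to[0,1]$, $i\in\mathbb N$, that separate points, and put
$$d_*(s,t):=\sup_i2^{-i}|v_i(s)-v_i(t)|,\qquad \rho_R:=\max\{d_R,d_*\}. \tag{13}$$
The metric $\rho_R$ induces the topology of $T$. It satisfies (4), because $\log N(T,d_*,\varepsilon)=O(\log^2(1/\varepsilon))$ and
$$N(T,\rho_R,2\varepsilon)\le N(T,d_R,\varepsilon)\,N(T,d_*,\varepsilon).$$

Let $F_R(b)$ be the contact set $C_1(b)$ for $\rho_R$. By Lemma 3, the Borel set of all $b$ with $F_R(b)$ infinite satisfies (1), with $\mu$ the law of $-W$.

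Given $t\notin F_R(b)$, let $s$ minimize $b(\cdot)+\rho_R(\cdot,t)$. The triangle inequality gives $s\in F_R(b)$. Since $t\notin F_R(b)$, we also have $b(s)+\rho_R(s,t)<b(t)$. Together with $g_t\le g_s+\rho_R(s,t)$ on $B_R$, this gives (12). $\square$

One consequence concerns the exchange method. This method minimizes a continuous function over a fixed compact set subject to the constraints collected so far, and then adds a most violated constraint. Every added index is new and lies in one set $F_R(b)$. Under Assumption E, for almost every $b$, the method therefore ends after finitely many iterations, with an exact solution or with an infeasible subproblem.

*Remark 5.* Suppose that $T\subseteq\mathbb R^l$ and that $g$ is Lipschitz in $t$, uniformly for $x$ in each ball. For $0<\alpha<1$, Theorem 4 remains true when $C(T)$ is replaced by the closure of the Lipschitz functions in the $\alpha$-Hölder norm.

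To see this, use the Euclidean metric and $a_j=\varepsilon_j^\beta$ in (8), where $\alpha<\beta<1$. The sum $\sum\varepsilon_j/a_j$ stays finite. Truncating $\chi$ at $\xi_j^*$ does not change $W_j$, and $\chi'=(1+\chi)^2$ on $(1,2)$. So $W_j$ has Hölder norm $O(\varepsilon_j^{\beta-\alpha}(1+\xi_j^*)^2)$, and these bounds have summable expectations. Now take $F_R(b)=C_K(b)$, where $K$ is a Lipschitz constant in $t$ valid on $B_R$.

*Remark 6.* Let $T=[0,1]$ and $g_t(x)=tx$. If $b$ is $C^1$-close to $t^2$ and $1/2<x<1$, every $t\in T_b(x)$ solves $b'(t)=x$. So Theorem 4 has no analogue in $C^1(T)$.

It has no analogue for Baire category either. The set of $b$ for which $k$ indices give $\Psi_b$ on $B_1$ is closed. It has empty interior, since any $b$ can be approximated by a function with a unique minimizer $t_0\in(0,1)$ near which it equals a constant plus $(t-t_0)^2$. For such a function, $\Psi_b$ is strictly convex near $0$.

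## 3. Necessary Conditions

A point $\hat x\in M(b)$ is *weakly efficient* if no feasible point makes every $f_i$ smaller. It is *efficient* if no feasible point makes some $f_i$ smaller and none larger. When the $g_t$ are locally Lipschitz, put
$$T(\hat x):=\{t\mid g_t(\hat x)=b(t)\},\qquad G_{\hat x}:=\bigcup_{t\in T(\hat x)}\partial_cg_t(\hat x).$$
We look for multipliers $\alpha_i,\beta_t\ge0$, with finitely many $\beta_t$ nonzero, such that
$$0\in\sum_{i=1}^p\alpha_i\,\partial_cf_i(\hat x)+\sum_{t\in T(\hat x)}\beta_t\,\partial_cg_t(\hat x). \tag{14}$$
This is the *FJ condition* if the multipliers are not all zero, the *KKT condition* if $\alpha\ne0$, and the *strong KKT condition* if every $\alpha_i$ is positive. The *Zangwill constraint qualification* used in [7] is $G_{\hat x}^-\subseteq\overline{D(M(b),\hat x)}$.

**Definition 7.** The *PLV property* holds at $x$ if $\Psi_b$ is Lipschitz near $x$ and
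$$\partial_c\Psi_b(x)\subseteq\operatorname{conv}\Bigl(\bigcup_{t\in T_b(x)}\partial_cg_t(x)\Bigr). \tag{15}$$

A weakly efficient point $\hat x$ minimizes $\max\{f_1-f_1(\hat x),\dots,f_p-f_p(\hat x),\Psi_b\}$ over $\mathbb R^n$. By Theorem 1(ii), the PLV property at $\hat x$ therefore implies the FJ condition. Both can fail for an individual right-hand side.

*Example 8.* Let $n=p=1$, $T=[0,1]$, $b=0$ and $f_1(x)=(x-1)^2$. Take a smooth function $\varphi$ supported in $(1,3)$ with $\varphi(2)=3$. Put $g_0(x)=-x$ and $g_t(x)=-x+t\varphi(x/t)$ for $t>0$.

The index $0$ excludes every $x<0$, and the index $x/2$ excludes $x\in(0,2]$. So $\hat x=0$ is optimal. Since $f_1'(0)=-2$ and $g_t'(0)=-1$ for all $t$, the FJ condition fails.

Here $g$ is jointly Lipschitz, so Assumption E holds. Moreover, $t\mapsto g_t'(x)$ is continuous for each fixed $x$. Thus semicontinuity of the subdifferential in $t$ alone, as Assumption A of [7] is worded, does not suffice for [7, Theorem 4].

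The next lemma transfers statements about almost every right-hand side from finite systems to (2).

**Lemma 9.** *Suppose that Assumption E holds. Let $Z\subseteq T^k\times\mathbb R^k$ be an analytic set whose section over each $k$-tuple of distinct indices is Lebesgue null. Then for almost every $b$, every $R\in\mathbb N$ and all distinct $t_1,\dots,t_k\in F_R(b)$,*
$$(t_1,\dots,t_k,b(t_1),\dots,b(t_k))\notin Z. \tag{16}$$

*Proof.* Fix $R$ and use the metric $\rho_R$. The set $\mathcal Z$ of all $b$ for which (16) fails is analytic.

Let $(u_i)$ be uniformly dense among the $1$-Lipschitz functions from $T$ to $[-1,1]$. Put $U:=\sum_{i\ge1}2^{-i}\theta_iu_i$, where the $\theta_i$ are uniform on $[0,1]$, independent of each other and of $W$. Since $U$ is $1$-Lipschitz,
$$F_R(b+U)\subseteq C_2(b).$$
For distinct $t_1,\dots,t_k$, the vectors $(u_i(t_1),\dots,u_i(t_k))$ span $\mathbb R^k$. So $(U(t_1),\dots,U(t_k))$ has a density. It follows that $\mathbb P(b+U\in\mathcal Z)=0$ for each fixed $b$ with $C_2(b)$ finite. Lemma 3 and Fubini's theorem now give $\mathbb P(h-W+U\in\mathcal Z)=0$ for every $h$. $\square$

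**Theorem 10 (FJ and KKT necessary conditions).** *Suppose that Assumption E holds and that each $g_t$ is locally Lipschitz. For all $b$ outside a Haar null set that does not depend on the objectives, the following hold at every $\hat x\in M(b)$.*

(i) *At most $n$ constraints are active, and they alone define $M(b)$ near $\hat x$. The PLV property holds. If $\hat x$ is weakly efficient, the FJ condition holds.*

(ii) *If each $g_t$ is of class $C^n$, the active gradients are linearly independent, $\operatorname{cone}(G_{\hat x})$ is closed, and the Zangwill constraint qualification holds. If moreover $\hat x$ is weakly efficient, the KKT condition holds.*

*Proof.* Take $b$ as in Theorem 4 and $R>|\hat x|$. Then $T(\hat x)\subseteq F_R(b)$, and $\Psi_b$ is a finite maximum near $\hat x$. This gives the local description of $M(b)$, the PLV property and the FJ condition.

A locally Lipschitz map from $\mathbb R^n$ to $\mathbb R^{n+1}$ has a null image. Apply Lemma 9 with $k=n+1$ to
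$$Z=\{(t_1,\dots,t_k,g_{t_1}(x),\dots,g_{t_k}(x))\mid x\in\mathbb R^n,\ t_i\in T\}. \tag{17}$$
This excludes $n+1$ active constraints and proves (i).

For (ii), let $1\le k\le n$, and keep in (17) only those $(x,t_1,\dots,t_k)$ for which the gradients $\nabla g_{t_i}(x)$ are linearly dependent. The map $(x,t)\mapsto\nabla g_t(x)$ is Borel, being a pointwise limit of difference quotients. So the new set $Z$ is analytic, and its sections are null by Theorem 1(iii). Lemma 9 gives linear independence.

The cone of $G_{\hat x}$ is finitely generated, hence closed. The directions having negative products with all active gradients are feasible, and by linear independence they are dense in $G_{\hat x}^-$. Linear independence also excludes $\alpha=0$ in the FJ condition. $\square$

For finite linear programs, every efficient solution has positive objective multipliers (Isermann [23]). This fails for semi-infinite ones, as one sees by minimizing $(x_1,x_2)$ over a disc described by its tangent half-planes. Theorem 4 restores it almost everywhere.

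**Theorem 11 (strong KKT condition).** *Let the $g_t$ be affine. For almost every $b$ and all affine $f_1,\dots,f_p$, a point $\hat x\in M(b)$ is efficient if and only if it satisfies the strong KKT condition.*

*Proof.* Assumption E holds by case (b), so take $b$ as in Theorem 10. Let $\hat x$ be efficient. Suppose that $\langle\nabla f_i,v\rangle\le0$ for all $i$ and $\langle\nabla g_t,v\rangle\le0$ for all $t\in T(\hat x)$. By Theorem 10(i), $v$ is a feasible direction. Efficiency then forces $\langle\nabla f_i,v\rangle=0$ for all $i$.

By Farkas' lemma, $-\sum_i\nabla f_i$ is a nonnegative combination of the $\nabla f_i$ and the finitely many active gradients. This is (14) with all $\alpha_i\ge1$.

Conversely, the strong KKT condition makes $\hat x$ a minimizer of $\sum_i\alpha_if_i$ on $M(b)$ with positive weights. Hence $\hat x$ is efficient. $\square$

By Remark 6, finite reduction need not be typical in the sense of category. The PLV property is, even without Assumption E. The argument is in the spirit of Fort's theorem on semicontinuous maps [24].

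**Theorem 12.** *Suppose only that each $g_t$ is locally Lipschitz. For all $b$ in a dense $G_\delta$ subset of $C(T)$, the PLV property holds at every $x\in\mathbb R^n$. Hence, for these $b$, the FJ condition holds at every weakly efficient solution.*

*Proof.* Let $U$ be an open ball with rational centre and radius, let $v\in\mathbb Q^n$, and let $r\in\mathbb Q$. The set
$$C(U,v,r):=\{t\mid g_t(y+\lambda v)-g_t(y)\le r\lambda\ \text{ whenever }\lambda>0\text{ and }y,\,y+\lambda v\in U\}$$
is closed. So the complement $O$ of its boundary is open and dense in $T$.

For $R\in\mathbb N$, consider the set of $b$ such that $T_b(x)\subseteq O$ for all $x\in B_R$. It is open by compactness. To see that it is dense, fix $b$ and $\delta>0$. Choose a finite $F\subseteq O$ with $\Psi_b<\max_{t\in F}(g_t-b(t))+\delta$ on $B_R$. Choose a continuous $u:T\to[0,\delta]$ that vanishes on $F$ and equals $\delta$ outside $O$. Then $b+u$ belongs to the set.

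Take $b$ in the intersection of these countably many open dense sets. Fix $x$ and $v\in\mathbb Q^n$. If $t\in T_b(x)$ and $r>g_t^0(x;v)$ is rational, then $t\in C(U,v,r)$ for some $U\ni x$. By the choice of $b$, the index $t$ is an interior point of this set.

It follows first that $t\mapsto g_t^0(x;v)$ is upper semicontinuous on $T_b(x)$. As this holds for all rational $v$, the union in (15) is compact.

Next, finitely many such interiors cover $T_b(x)$, and they also cover $T_b(y)$ for $y$ near $x$. For $t\in T_b(y+\lambda v)$,
$$\Psi_b(y+\lambda v)-\Psi_b(y)\le g_t(y+\lambda v)-g_t(y).$$
Taking for $v$ the coordinate vectors and their negatives shows that $\Psi_b$ is Lipschitz near $x$. For every rational $v$ we then obtain
$$\Psi_b^0(x;v)\le\max_{t\in T_b(x)}g_t^0(x;v).$$
The two sides are the support functions of the two compact convex sets in (15), so the inclusion follows. $\square$

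## 4. Sharpness

To show that a set is not Haar null, we must defeat every measure $\mu$ in (1). We do so by confining the index to a random closed set on which any given function has near ties at infinitely many scales.

**Lemma 13.** *Let $16\le L_1<L_2<\cdots$ be powers of two, let $0<\varepsilon_{j+1}\le\varepsilon_j/4$, and suppose that*
$$\sum_j\sqrt{L_j\varepsilon_j}=\infty. \tag{18}$$
*Put $A_j:=\{-1,1\}^{L_j}$ and $T:=\prod_jA_j$. Let $\mathcal N$ consist of all $b\in C(T)$ having a minimizer $t^*$ such that, for infinitely many $j$, some $t\in T$ satisfies*
$$t_j\ne t_j^*,\qquad b(t)\le b(t^*)+2\varepsilon_j. \tag{19}$$
*Then $\mathcal N$ is not Haar null.*

*Proof.* The proof has five steps. In the first four, $b\in C(T)$ is fixed.

*Step 1: random trees.* Let $m=(m_j)$ be a sequence of integers with $1\le m_j\le2^{L_j/4-1}$. Form the rooted tree in which every vertex of depth $j-1$ has $2m_j$ ordered children. Give each vertex of depth $j$ an independent uniform label in $A_j$. The labels along an infinite branch define a point of $T$, and these points form a compact set $S$.

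The *value* of a branch is the value of $b$ at its point. The *optimal branch* is the lexicographically first branch of least value. Let $q_j$ be the least value of a branch that leaves the optimal one at depth $j$, minus $\min_Sb$. Put
$$\bar q_j:=\min_{i\le j}q_i,\qquad V(m):=\mathbb E_m\min_Sb,$$
where $\mathbb E_m$ is expectation over the labels. The function $V$ is nonincreasing for the coordinatewise order.

For $m_j\ge2$, let $\Delta_j(m)$ be the increase of $V$ when $m_j$ is lowered by one. Put $\Delta_j(m):=0$ if $m_j=1$. Group the children at depth $j$ into $m_j$ pairs. For any $\kappa$, deleting the $\kappa$th pair below every vertex of depth $j-1$ raises the expected minimum by $\Delta_j(m)$. Deleting the pair used by the optimal branch raises the minimum by at least $\bar q_j$. Summing over $\kappa$ gives
$$m_j\Delta_j(m)\ge\mathbb E_m\bar q_j\qquad\text{if }m_j\ge2. \tag{20}$$

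*Step 2: the choice of $m$.* At level $j$, take $2^{L_j/4-1}-1$ exponential clocks of rate $\lambda_j:=L_j/8$, all clocks being independent. Let $m_j(\theta)$ be one plus the number of level $j$ clocks that ring at a time $\ge\theta$. Choose $\theta$ uniformly in $[0,1]$, independently of the clocks, and put $m:=m(\theta)$. The law of $m$ does not depend on $b$. We claim that almost surely
$$\sum_jL_j\,\mathbb E_m\bar q_j<\infty. \tag{21}$$

The ringing times are almost surely distinct. When a level $j$ clock rings at time $\zeta$, the nondecreasing function $V(m(\cdot))$ jumps by at least $\Delta_j(m(\zeta))$. The sum of these quantities is at most $\max b-\min b$. For a single clock, its exponential density and its independence of the others give
$$\mathbb E\bigl[\mathbf 1_{\zeta\le1}\,\Delta_j(m(\zeta))\bigr]=\lambda_j\int_0^1\mathbb E\bigl[\mathbf 1_{\zeta\ge\theta}\,\Delta_j(m(\theta))\bigr]\,d\theta .$$
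Summing over all clocks, we obtain
$$\mathbb E\sum_j\lambda_j(m_j-1)\Delta_j(m)\le\max b-\min b. \tag{22}$$
Also,
$$\mathbb P(m_j=1)\le\exp\bigl(-(2^{L_j/4-1}-1)e^{-L_j/8}\bigr),$$
which is summable. So almost surely $m_j\ge2$ for all large $j$, and (21) follows from (20) and (22).

*Step 3: small gaps.* Fix $m$ satisfying (21), and let $G$ be the event that $q_j>2\varepsilon_j$ for all $j$. We claim that $\mathbb P(G)=0$.

Let $w$ be a vertex of depth $i-1$. For each child of $w$, take the least value of a branch through that child, and let $Y_{(1)}\le Y_{(2)}$ be the two smallest of these $2m_i$ numbers. For $k<i$, let $z_k$ be the least value of a branch that leaves the path to $w$ at depth $k$. Put $z:=\min_{k<i}(z_k-\varepsilon_k)$, with $z=+\infty$ at the root. Define
$$\Omega_w:=\{Y_{(2)}\le z,\ Y_{(2)}-Y_{(1)}<\varepsilon_i\}.$$
On $\Omega_w$ the optimal branch passes through $w$, and $i$ is the first level with $q_i<\varepsilon_i$. So the events $\Omega_w$ are pairwise disjoint. Let $\pi_i$ be the sum of their probabilities over the vertices of depth $i-1$. Then $\sum_i\pi_i\le1$.

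For $a\ge\varepsilon_i$, we have
$$\mathbb P\bigl(Y_{(2)}\le z,\ Y_{(2)}-Y_{(1)}\le a\bigr)\le\frac{10a}{\varepsilon_i}\,\mathbb P(\Omega_w). \tag{23}$$
To prove this, condition on all labels except those of the strict descendants of $w$. Then $z$ is fixed, and the $2m_i$ numbers are independent and identically distributed. Let $X$ and $X'$ be the minima over the first and second halves of the children. A random permutation puts two given children in different halves with probability at least $1/2$. So the left side of (23) is at most
$$2\,\mathbb P(X\le z,\ X'\le z,\ |X-X'|\le a).$$
For $k\in\mathbb Z$, put $\nu_k:=\mathbb P(X\le z,\ k\varepsilon_i\le X<(k+1)\varepsilon_i)$. By the Cauchy–Schwarz inequality, the last display is at most
$$2\sum_{|k-k'|\le a/\varepsilon_i+1}\nu_k\nu_{k'}\le2\Bigl(\frac{2a}{\varepsilon_i}+3\Bigr)\sum_k\nu_k^2 .$$
If $X,X'\le z$ lie in the same interval, then $\Omega_w$ occurs. Hence $\sum_k\nu_k^2\le\mathbb P(\Omega_w)$, and (23) follows.

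Call the level $i$ *dominant* if $q_k\ge2q_i$ for all $k<i$. On $G$, a dominant level satisfies $q_k-q_i>\varepsilon_k$ for $k<i$. Thus $Y_{(2)}\le z$ at the vertex of depth $i-1$ on the optimal branch. Summing (23) over $w$ gives
$$\mathbb P(G,\ i\text{ dominant},\ q_i\le a)\le10a\,\pi_i/\varepsilon_i. \tag{24}$$
This holds for every $a>0$, because the left side vanishes when $a<\varepsilon_i$.

If $\bar q_j\le a$, choose $i\le j$ minimizing $2^iq_i$. This level is dominant, and $q_i\le2^{j-i}a$. Since $\varepsilon_i\ge4^{j-i}\varepsilon_j$, (24) yields
$$\mathbb P(G,\ \bar q_j\le a)\le\frac{10a}{\varepsilon_j}\sum_{i\le j}2^{i-j}\pi_i.$$
Take $a=\sqrt{\varepsilon_j/L_j}$, and bound $\mathbb P(\bar q_j>a)$ by Markov's inequality. We get
$$\sqrt{L_j\varepsilon_j}\ \mathbb P(G)\le L_j\,\mathbb E_m\bar q_j+10\sum_{i\le j}2^{i-j}\pi_i. \tag{25}$$
The right side is summable in $j$ by (21). By (18), $\mathbb P(G)=0$.

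*Step 4: infinitely many small gaps.* Apply Steps 1–3, with the first $J$ levels removed, to each of the countably many functions $b(t_1,\dots,t_J,\cdot)$. It follows that, almost surely, the optimal branch of every subtree has a level $j$ with gap at most $2\varepsilon_j$. Hence the optimal branch of the whole tree has $q_j\le2\varepsilon_j$ infinitely often.

There are at most $2^{L_j/4}$ vertices of depth $j-1$, and each has at most $2^{L_j/2}$ pairs of children. So the probability that two siblings of depth $j$ share a label is at most $2^{-L_j/4}$. By the Borel–Cantelli lemma, this happens for only finitely many $j$.

Therefore, almost surely, the point $t^*$ of the optimal branch minimizes $b$ on $S$, and for infinitely many $j$ some $t\in S$ satisfies (19).

*Step 5: the conclusion.* Let $\mu$ be any Borel probability measure on $C(T)$, and choose a compact set $\mathcal K$ with $\mu(\mathcal K)>0$. The events in Step 4 are jointly measurable in $b$ and the labelled tree. By Fubini's theorem, there is one set $S$ for which the conclusion of Step 4 holds for $\mu$-almost every $b$.

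Fix a compatible metric on $T$ and a continuous common modulus of continuity $\omega$ for $\mathcal K$. Put $h:=\omega(\operatorname{dist}(\cdot,S))$. For $b\in\mathcal K$, the function $b+h$ equals $b$ on $S$ and is at least $\min_Sb$ everywhere. So $b+h\in\mathcal N$ for $\mu$-almost every $b\in\mathcal K$. No universally measurable set containing $\mathcal N$ can therefore satisfy (1). $\square$

**Theorem 14 (sharpness of the entropy condition).** *Let $n\ge1$, and let $H:(0,1]\to[0,\infty)$ be nonincreasing with*
$$\int_0^1\sqrt{H(\varepsilon)/\varepsilon}\;d\varepsilon=\infty. \tag{26}$$
*There are a Cantor set $T$ and $C^n$ functions $g_t$ on $\mathbb R^n$, whose derivatives of orders $0,\dots,n$ are jointly continuous in $(x,t)$, such that:*

(i) *$\log N(T,d_R,\varepsilon)\le H(\varepsilon)$ for all $R$ and all $\varepsilon\in(0,1]$;*

(ii) *the set of $b\in C(T)$ that are not finitely reducible is not Haar null.*

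*If $n\ge2$, the $g_t$ can be taken strongly convex.*

*Proof.* The proof has three steps.

*Step 1.* Put $e_k:=\sup\{\varepsilon\in(0,1]\mid H(\varepsilon)\ge2^{k+1}\}$. Splitting (26) at the points $e_k$ shows that $\sum_k\sqrt{2^ke_k}=\infty$. Choose numbers $\sigma_k$, $k\ge4$, with
$$0<\sigma_k\le\tfrac12\sqrt{2^ke_k},\qquad\sum_k\sigma_k=\infty,\qquad\sum_k\sigma_k^2<\infty .$$
For instance, truncate the upper bounds at $1$ and divide each term by one plus the corresponding partial sum.

Let $I$ be the set of $k$ such that $2^{-k/4}\sigma_k\ge2^{-l/4}\sigma_l$ for all $l\ge k$. For every $k$, maximizing $2^{-l/4}\sigma_l$ over $l\ge k$ gives some $l\in I$ with $\sigma_k\le2^{-(l-k)/4}\sigma_l$. So $\sum_{k\in I}\sigma_k=\infty$. The sum still diverges over the elements $k_1<k_2<\cdots$ of $I$ in some residue class modulo $4$.

Set $L_j:=2^{k_j}$ and $\varepsilon_j:=\sigma_{k_j}^2/L_j$. Then $\varepsilon_{j+1}/\varepsilon_j\le2^{-(k_{j+1}-k_j)/2}\le1/4$, so the hypotheses of Lemma 13 hold. In addition,
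$$4\varepsilon_j\le e_{k_j},\qquad\sum_jL_j\varepsilon_j<\infty. \tag{27}$$

*Step 2.* Choose positive $\delta_j\to0$ with $\sum_jL_j\varepsilon_j/\delta_j<\infty$. For each $j$, take $L_j$ open cubes $Q_{j,i}$ of volume $\varepsilon_j/\delta_j$. Their total volume is finite, so they can be placed disjointly in one ball. To do so, round their sides up to powers of two and insert them, in order of decreasing size, into a large dyadic cube.

Fix a smooth function with compact support in the open unit cube, with maximum $1$ and minimum $-1$. Let $\varphi_{j,i}$ be its copy rescaled to $Q_{j,i}$. For $t=(t_{j,i})$ in the space $T$ of Lemma 13, define
$$g_t:=\sum_{j\ge1}\sum_{i=1}^{L_j}2\varepsilon_j\,t_{j,i}\,\varphi_{j,i}. \tag{28}$$
The terms of level $j$ have $C^n$ norm $O(\delta_j)$, and all supports are disjoint. So the series converges in $C^n$, uniformly in $t$. This gives the stated continuity.

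Two indices that agree in the first $j$ levels are at $d_R$-distance at most $4\varepsilon_{j+1}$. For $4\varepsilon_{j+1}\le\varepsilon<4\varepsilon_j$, (27) therefore gives
$$\log N(T,d_R,\varepsilon)\le L_1+\dots+L_j\le2^{k_j+1}\le H(\varepsilon).$$
For $\varepsilon\ge4\varepsilon_1$ one ball suffices. This proves (i).

*Step 3.* Almost every $b$ has a unique minimizer. Indeed, fix $u\in C(T)$. The functions $b$ on whose set of minimizers $u$ is not constant form an $F_\sigma$ set. This set meets each line $h+\mathbb Ru$ only at points where the concave function $\lambda\mapsto\min(h+\lambda u)$ is not differentiable. There are countably many such points, so the set is Haar null. Now let $u$ run through a countable separating family.

By Lemma 13, it remains to show that a function $b\in\mathcal N$ with a unique minimizer $t^*$ is not finitely reducible. Let $F\subseteq T$ be finite. Choose $j$ and $t$ as in (19), with $j$ so large that $b(s)>b(t^*)+2\varepsilon_j$ for all $s\in F\setminus\{t^*\}$. Since $t_j\ne t_j^*$, some cube $Q_{j,i}$ contains a point $x$ with $g_t(x)=2\varepsilon_j$ and $g_{t^*}(x)=-2\varepsilon_j$. All the $g_s(x)$ are at most $2\varepsilon_j$. Hence
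$$g_t(x)-b(t)\ge-b(t^*)>\max_{s\in F}\,\bigl(g_s(x)-b(s)\bigr).$$
This proves (ii).

If $n\ge2$, the Hessians of the $g_t$ are uniformly bounded. Adding the same large multiple of $|x|^2$ to each $g_t$ makes them strongly convex and affects neither (i) nor (ii). $\square$

**Corollary 15.** *Fix $n\ge1$ and $r>0$, and let $T$ range over the compact metric spaces.*

(i) *Almost every right-hand side is finitely reducible for each continuous family that is bounded in $C^r$ on balls if and only if $r>n$.*

(ii) *Almost every right-hand side is finitely reducible for each continuous family of convex functions if and only if $n=1$.*

*Proof.* Sufficiency is Theorem 4 in cases (c) and (d). Necessity is Theorem 14. $\square$

*Remark 16.* The constraints $g_t(x)-y\le b(t)$ in $\mathbb R^{n+1}$, with $g_t$ from (28), have the same covering numbers, and their feasible set is the epigraph of $\Psi_b$. So the entropy condition is also sharp for describing the feasible set by finitely many constraints on each ball. In both cases, sharpness refers to bounds on covering numbers. We do not claim that Assumption E is necessary for each individual family.
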